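# Distributed Nash Equilibrium Seeking for Players with Unknown Unstable Linear Dynamics via Cost Measurements Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Nash equilibrium seeking when each player's scalar action is the output of an unknown discrete-time linear system, and the player measures only the value of its unknown, possibly non-smooth cost. The systems are minimal and have no zero at one. They may be unstable, non-minimum-phase and of any order. The cost vector obeys a local Lipschitz bound and a lower bound of the same known growth order. The equilibrium is variationally stable with a power modulus, as it is in strongly monotone games. For exact measurements and a strongly connected digraph, we give one randomized algorithm under which the actions converge to the equilibrium almost surely and all states stay bounded. It needs no bound on the orders, coefficients or initial states. Under bounded noise, if such bounds and bounds on the costs and the noise are known, a variant attains an error that vanishes with the noise. The growth condition cannot be dropped: for every unstable real pole larger than one, smooth costs with mismatched polynomial growth orders defeat every controller, even one that knows the dynamics. The positive results establish solvability. They give no rate and no efficient implementation.

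**Index Terms.** Nash equilibrium seeking, gradient-free methods, adaptive control, unstable systems, non-smooth games.

## I. Introduction

Many non-cooperative games are played by physical devices, such as generators, vehicles and heating units. Such a player cannot set its action at will. It applies an input, and its action responds through dynamics that may be poorly known. Often the only reliable signal is the cost that it incurs. It is natural to ask whether this signal suffices to reach a Nash equilibrium.

For static players, Pang and Hu [1] proposed a consensus-based gradient-free method for non-smooth costs over a directed graph. They closed by asking for an extension to players whose dynamics are unknown. When those dynamics are stable, one can wait for transients to decay and then use a static method. Unstable dynamics remove this option. The cost must then serve both as the objective and as the only sensor for stabilization, and this sensor is unknown, non-invertible and non-smooth.

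The results that we know for dynamic players rely on further structure. Extremum seeking for games uses smooth costs together with stable or specially structured dynamics [2]–[5]. Non-smooth extremum seeking [6], feedback equilibrium seeking [7] and gradient-free feedback optimization [8] assume a stable or pre-stabilized plant. Recent data-driven equilibrium seeking allows unknown linear dynamics but uses quadratic cost models [9], [10]. Extremum seeking can practically stabilize certain unstable continuous-time plants by fast dithering [11]–[13]. That device is unavailable in discrete time, where the instability amplifies every error between two measurements. Universal adaptive control [14], [15] and black-box control [16], [17] handle unknown unstable linear plants, but they measure the state or a linear output. There is also reason to expect a barrier. Xie and Guo [18] showed that an unknown Lipschitz nonlinearity in scalar discrete-time *dynamics* can be handled by feedback only if its Lipschitz constant is below $3/2+\sqrt2$.

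We show that an unknown non-smooth *cost* creates no such barrier, provided that its growth is regular. Our contributions are the following.

1. Under Assumptions 1–3 below, with exact measurements, one algorithm achieves almost sure convergence to the equilibrium for all orders and all pole locations (Theorem 1). It is told only the number of players and the growth order of the costs.
2. With bounded noise, and with known bounds on the noise and on the network, a variant keeps all signals bounded. Its asymptotic error vanishes with the noise (Theorem 2).
3. If the upper and lower growth orders of the costs may differ, then for every pole $\lambda>1$ the problem is unsolvable, even for a centralized controller that knows the dynamics (Theorem 3).

We borrow three design ideas: switching through a growing family of models [14], [15], keeping all models that agree with the data [19], and zooming out before zooming in [20]. The main new tool is a rigidity statement (Lemma 4). It shows that the costs along one suitable trajectory determine the dynamics, the local costs and the *current* state.

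Section II formulates the problem. Section III describes the algorithms, and Section IV analyzes them. Section V gives examples and the impossibility result. Section VI concludes.

## II. Problem Formulation

### A. Notations

We write $|\cdot|$ for the maximum norm, $e_i$ for the unit vectors, and $B=[-1,1]^N$. The backward shift is $\sigma\xi(t)=\xi(t-1)$. For a polynomial $a$ we abbreviate $a(\sigma)\xi$ to $a\xi$. A tuple $a=(a_1,\dots,a_N)$ acts coordinatewise. A map is *flat* on a cube if, for some vector $z\ne0$, it is constant on every segment of the cube parallel to $z$.

A *trigonometric sequence* is a finite sum $\sum_\lambda c_\lambda\lambda^t$ with $|\lambda|=1$. We use two standard facts.

- **(F1)** A bounded solution on $t<0$ of a homogeneous linear recurrence with constant coefficients is a trigonometric sequence plus a sequence that tends to $0$ as $t\to-\infty$. A solution bounded on all of $\mathbb Z$ is trigonometric.
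- **(F2)** Given an integer $T\ge1$ and finitely many $\lambda$ of modulus one, there are multiples $t_l\uparrow\infty$ of $T$ with $\lambda^{t_l}\to1$ for each $\lambda$. In particular, a trigonometric sequence that vanishes for all large $t$ is zero.

### B. Problem Definition

Player $i\in\{1,\dots,N\}$ applies an input $u_i(t)$ and measures $y_i(t)$, where for $t\ge0$
$$
a_i\xi_i(t)=u_i(t)+d_i+v_i(t),\qquad x_i(t)=b_i\xi_i(t),\qquad y_i(t)=f_i(x(t))+\tilde v_i(t). \tag{1}
$$
Here $x_i(t)\in\mathbb R$ is its action, and $a_i,b_i$ are real polynomials with $a_i(0)=1$ and $b_i(0)=0$. Every minimal, strictly proper, single-input single-output linear system has this form, and its state consists of the most recent values of $\xi_i$. The constant $d_i$ is a bias. The noises $v,\tilde v$ are arbitrary fixed sequences bounded by a known $\nu\ge0$.

The polynomials, their degrees, the biases, the initial states and the costs $f=(f_1,\dots,f_N):\mathbb R^N\to\mathbb R^N$ are unknown. We call this collection a *network*. Neither $\xi$ nor $x$ is measured. In each step, the players may send real-valued messages along the edges of a digraph.

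**Assumption 1.** The digraph is strongly connected. For each $i$, the polynomials $a_i,b_i$ are coprime and $b_i(1)\ne0$.

**Assumption 2.** For a known integer $p\ge1$ and an unknown $C>0$,
$$
|f(x)-f(x')|\le C(1+|x|+|x'|)^{p-1}|x-x'|,\qquad |f(x)|\ge |x|^p/C-C .
$$

By Rademacher's theorem, the game mapping $F=(\partial_1f_1,\dots,\partial_Nf_N)$ exists almost everywhere.

**Assumption 3.** Each $f_i$ is convex in $x_i$. There is a Nash equilibrium $x^\star$ such that, for unknown $\chi,\kappa>0$,
$$
\langle F(x),x-x^\star\rangle\ge\chi\min\{|x-x^\star|,1\}^{\kappa}\quad\text{for almost every }x .
$$

**Remark 1.** If $b_i(1)=0$, no constant input sustains a nonzero constant action, so that case must be excluded. Assumption 3 is a quantitative form of variational stability [21], and it follows from strong monotonicity. Section V-A gives examples.

### C. Preliminaries

Rescaling each action and shifting $\xi$ by a constant, which changes only $d$ in the first equation of (1), we may assume that
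$$b_i(1)=1,\qquad x^\star=0 .$$
This change of coordinates preserves the assumptions, the inputs and the measurements. We use it from now on. Let $\mathcal H_n$ be the set of networks with the following properties.

- **(H1)** $a_i(0)=1$, $b_i(0)=0$, $b_i(1)=1$, and $P_ia_i+Q_ib_i=1$ for some polynomials $P_i,Q_i$. All four polynomials have degree at most $n$ and coefficients bounded by $n$.
- **(H2)** $|d|\le n$, and $|\xi(t)|\le n$ for $-n\le t<0$.
- **(H3)** Assumption 2 holds with $C=n$, and $|f(0)|\le n$.
- **(H4)** $\langle F(x),x\rangle\ge\min\{|x|,1\}^n/n$ almost everywhere.

These sets increase with $n$, and every network satisfying Assumptions 1–3 belongs to one of them. Each $\mathcal H_n$ is compact when costs converge locally uniformly. This follows from the Arzelà–Ascoli theorem; (H4) passes to limits because the derivatives converge weakly. By (H1),
$$
\xi=P(a\xi)+Q(b\xi)\quad\text{for every sequence }\xi. \tag{2}
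$$

For $R>0$ put $f^R(x)=f(Rx)/R^p$. *Normalizing by $R$* means dividing $\xi,x,u,d,v$ by $R$, dividing $y,\tilde v$ by $R^p$, and replacing $f$ by $f^R$. This preserves (1). For costs in $\mathcal H_n$ and $R\ge\varepsilon>0$, the maps $f^R$ are locally equi-Lipschitz and satisfy
$$
|f^R(0)|\le n/R^p,\qquad |f^R(x)|\ge |x|^p/n-n/R^p. \tag{3}
$$

**Lemma 1.** Let $R_j\to R_\infty\in(0,\infty]$. Let $f_{(j)},f'_{(j)}$ be cost maps from $\mathcal H_n$ with $f_{(j)}^{R_j}\to g$ and $(f'_{(j)})^{R_j}\to g'$ locally uniformly. If $g'(x+h)=g(x)$ for all $x$ near $0$, then $h=0$. Moreover, $g$ is not flat on any cube $\rho B$.

*Proof.* If $R_\infty=\infty$, then (3) gives $|h|^p/n\le|g'(h)|=|g(0)|=0$.

If $R_\infty<\infty$, then $g,g'$ are rescalings of costs from $\mathcal H_n$. Suppose that $h\neq0$, and let $\Phi$ be the game mapping of $g$. Property (H4) for $g'$ gives $\langle\Phi(x),x+h\rangle\ge c>0$ almost everywhere near $0$. Since $\Phi$ is bounded there, $\langle\Phi(x),h\rangle\ge c/2$ almost everywhere on a smaller neighborhood. For small $s>0$ and almost every small $z$, the point $x=s(z-h)$ then has $\langle\Phi(x),x\rangle<0$. This contradicts (H4) for $g$.

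Finally, flatness along $z$ would give $g(\cdot+sz)=g$ near $0$ for small $s$. The first claim, with $g'=g$, excludes this. ∎

Put $\ell_n=n(N+1)$. The *sensing pattern* of order $n$ divides the times $0,\dots,N\ell_n-1$ into $N$ consecutive blocks of length $\ell_n$. The last $nN$ times of each block are its *reading times*. For a sequence $\delta$, write $S_\delta(t)=(\delta(t-1),\dots,\delta(t-n))$.

**Lemma 2.** Let $(a,b)$ satisfy (H1), and let $g$ be Lipschitz and not flat on $\rho B$. Then $g$ has derivatives $G_1,\dots,G_N$ at some interior points $c_1,\dots,c_N$ of $\rho B$ with the following property. For each $t_1\ge N\ell_n+n$ there is a matrix $K$ such that every solution of $a\delta(t)=0$, $t\ge0$, satisfies
$$
S_\delta(t_1)=K\,\big(G_j\,b\delta(t)\big)_{j,t}, \tag{4}
$$
where $t$ runs over the reading times of block $j$, for $j=1,\dots,N$.

*Proof.* If the derivatives of $g$ at all interior points of differentiability annihilated a common nonzero vector, then $g$ would be flat. Hence we can choose $N$ such points with $\bigcap_j\ker G_j=\{0\}$.

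The state $S_\delta$ obeys an autonomous linear system of dimension $nN$. Suppose that all the readings in (4) vanish. By the Cayley–Hamilton theorem, $G_jb\delta(t)$ vanishes from the first reading time of block $j$ onward. Thus $b\delta(t)=0$ for $t\ge(N-1)\ell_n+n$. By (2), $\delta(t)=0$ for $t\ge N\ell_n$, so $S_\delta(t_1)=0$. Both the readings and $S_\delta(t_1)$ are linear in $S_\delta(0)$, so $K$ exists. ∎

## III. Gradient-Free Distributed NE Seeking

The players forward all measurements to their out-neighbors, so everyone knows $y(0),\dots,y(t-N)$ at time $t$. Player 1 generates random numbers and forwards them $N$ steps before they are used. The inputs are zero during the first $N$ steps. Each player can therefore run its own copy of the rules below and apply its own coordinate of $u(t)$.

**Regulators.** Put
$$\Lambda_n=N\ell_n+n+1,\qquad T_n=N\ell_n+\Lambda_{n+1}.$$
A *regulator of order $n$* has period $T=T_n$. Each period begins with the sensing pattern, and its last $\Lambda_{n+1}$ phases are *free*. The regulator is specified by the following rational data:

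- a radius $\rho>0$, a tolerance $0<\gamma\le\rho/2$, and points $c_1,\dots,c_N\in\rho B$;
- polynomials $\hat a_i$ of degree at most $n$ with $\hat a_i(0)=1$, and a bias $\hat d$;
- an initial state estimate $\hat S$ and an affine map $M$.

Count time from the start of a period, and set $(w(-1),\dots,w(-n))=\hat S$. For $0\le t<T$, the regulator draws $w(t)$ uniformly from $c_j+2\gamma B$ in sensing block $j$, and from $2\rho B$ in a free phase. It applies
$$
u(t)=\hat a\,w(t)-\hat d. \tag{5}
$$
At the end of the period it replaces $\hat S$ by the value of $M$ at this period's draws and reading-time measurements. Those measurements have arrived by then, since $\Lambda_{n+1}\ge N$.

A *configuration* is a tuple $(a,b,d,f,S)$, where $S$ lists the last $n$ values of $\xi$. A regulator *holds* a configuration if, when started from it,
$$
|\xi(t)-w(t)|\le\gamma\qquad(0\le t<T) \tag{6}
$$
in every period, for all draws and all noises bounded by $\nu$. In that case $|\xi(t)|\le4\rho$ throughout its operation.

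**Tests.** Let $\mathcal C_n(t)$ be the set of time-$t$ configurations of the networks in $\mathcal H_n$ that reproduce $y(0),\dots,y(t-N)$ under the applied inputs, for some noises bounded by $\nu$. If the true network is in $\mathcal H_n$, its configuration is in $\mathcal C_n(t)$. The algorithms use two procedures.

- A *search attempt of order $n$* uses the constants $k,\eta$ of Lemma 5 for $(n,T_n,1)$. It picks the least integer $R\ge\max\{1,\nu/\eta\}$ that bounds the current state of every network in $\mathcal H_n$ under the past inputs and all admissible noises. It then applies $kT_n$ independent $\mathcal N(0,R^2I)$ inputs. It succeeds if some regulator of order $n$ then holds all of $\mathcal C_n(t)$.
- A *refinement of order $n$* runs the current regulator, of radius $\rho$. It succeeds at the end of a period if some regulator of order $n$ and radius $\rho/2$ holds all of $\mathcal C_n(t)$.

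On success, the first such regulator in a fixed enumeration takes over. These rules are Borel measurable. Indeed, violating (6) is an open condition and reproducing the data is a closed one. The data for which a given regulator fails the test therefore form the projection of a $\sigma$-compact set.

> **Algorithm 1** (exact measurements). For stages $n=1,2,\dots$:
> 1. If stage $n-1$ succeeded, perform a refinement of order $n$ with the regulator that it produced. Otherwise, or if $n=1$, repeat search attempts of order $n$.
> 2. End the stage on success or at a finite deadline. Choose the deadline so that Lemma 6 bounds the failure probability by $2^{-n}$, taking $\varepsilon=\rho$ in the case of refinement.

> **Algorithm 2** (known $n$ and noise bound $\nu$). Repeat search attempts of order $n$ until one succeeds. Then perform refinements of order $n$, one after another, without deadlines.

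## IV. Convergence Analysis

We first show that accurate knowledge suffices to hold a configuration.

**Lemma 3.** Let $(a,b)$ satisfy (H1), let $\rho>0$ be rational, and let $g$ be Lipschitz and not flat on $\rho B$. For any $d$ and $S$, there are $\beta>0$ and a regulator of order $n$ and radius $\rho$ with the following property. At noise levels up to $\beta$, it holds every configuration of order $n$ whose coefficients, bias and state are within $\beta$ of $(a,b,d,S)$ and whose cost is within $\beta$ of $g$ on $\rho B$.

*Proof.* Take $c_j,G_j,K$ from Lemma 2 with $t_1=T$. Consider the data $\hat a=a$, $\hat d=d$, $\hat S=S$ and
$$
M(w,y)=S_w(T)+K\big(y(t)-g(c_j)-G_j(bw(t)-c_j)\big)_{j,t}.
$$
Choose an integer $L\ge1$ such that $|\delta(t)|\le L|S_\delta(0)|$ on $0\le t<T$ whenever $a\delta=0$. Put $\gamma=2Lr$, where $r$ is a small rational number. Let $\beta\le r$. Perturb the regulator's other data by at most $\beta$ to make them rational, and perturb the configuration as in the statement.

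Suppose that a period starts with $|S_\xi(0)-\hat S|\le r$, and with $|\hat S|$ bounded by the fixed constant $|S|+4\rho+r$. Put $e=\xi-w$. Equations (1) and (5) give $ae=O(\beta)$ during the period. Hence $e=\delta+O(\beta)$, where $a\delta=0$ and $S_\delta(0)=S_e(0)$. Thus $|e|\le Lr+O(\beta)$, which gives (6) for small $\beta$.

At a reading time of block $j$, the preceding $n$ values of $\xi$ are within $O(r)$ of $c_j$. Since $b(1)=1$, the action is also within $O(r)$ of $c_j$, and so lies in $\rho B$. Differentiability at $c_j$ gives
$$
y(t)-g(c_j)-G_j(bw(t)-c_j)=G_jb\delta(t)+o(r)+O(\beta).
$$
By (4), the new estimate is
$$S_w(T)+S_\delta(T)+o(r)+O(\beta)=S_\xi(T)+o(r)+O(\beta).$$
Fix $r$ so that the $o(r)$ term is at most $r/2$, and then take $\beta$ small. The next period starts under the same conditions, and induction completes the proof. ∎

Next we show how this knowledge can be obtained. A *schedule of order $n$* consists of a period $T$, a set of free phases containing $\Lambda_n$ consecutive ones, and a prescribed point of $B$ for every other phase. A sequence is *admissible* if it takes values in $B$ and takes the prescribed value at each non-free phase.

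**Lemma 4.** Let $(a,b)$ satisfy (H1), let $d\in\mathbb R^N$, and let $g$ be locally Lipschitz and not flat on $B$. For every schedule of order $n$ there is an admissible sequence $\xi^\circ(t)$, $t<0$, with the following property.

Let $(a',b')$ satisfy (H1) and let $d'\in\mathbb R^N$. Let $g'$ be continuous, and assume that $g'(\cdot+h)=g$ on $B$ implies $h=0$. If a bounded sequence $\xi'$ satisfies
$$
a'\xi'-d'=a\xi^\circ-d\quad(t<0),\qquad g'(b'\xi')=g(b\xi^\circ)\quad(t\le-N), \tag{7}
$$
then $(a',b',d',\xi')=(a,b,d,\xi^\circ)$ and $g'=g$ on $B$.

*Proof.* Build $\xi^\circ$ backward in time by concatenating words made of whole periods. Include infinitely often each admissible word whose free entries are rational. Also include infinitely often a period whose free phases contain the sensing pattern, with the exact value $c_j$ of Lemma 2 (for $\rho=1$) throughout block $j$.

Every admissible sequence $\xi$ on $\mathbb Z$ is then a pointwise limit of shifts $\xi^\circ(\cdot-s_l)$, where $s_l\to\infty$ are multiples of $T$. Along a subsequence, $\xi'(\cdot-s_l)$ converges to a bounded sequence $\tilde\xi$, which we call a *partner* of $\xi$. The pair $(\xi,\tilde\xi)$ satisfies both equations in (7) on all of $\mathbb Z$.

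*Step 1: the polynomials agree.* Suppose that $b_ia_i'$ is not a scalar multiple of $b_i'a_i$. Since $\Lambda_n\ge3n+1$, we can choose $t_0$ so that all times in $[t_0-2n,t_0+n]$ are free. There is a sequence $\phi$, supported on $[t_0-2n,t_0]$ and in coordinate $i$, with
$$
ba'\phi(t_0)=e_i,\qquad b'a\phi(t_0)=0 .
$$
For $z$ in the interior of $B$, let $\xi^z$ be the periodic admissible sequence equal to $z$ at all free phases. For small $|s|$, the sequence $\xi=\xi^z+s\,a'\phi$ is admissible. Take a partner $\tilde\xi$ and put $\zeta=\tilde\xi-s\,a\phi$. Then
$$a'\zeta=a\xi^z+d'-d ,$$
which is $T$-periodic. Hence $(1-\sigma^T)a'\zeta=0$, and $\zeta$ is trigonometric by (F1).

Take $t_l$ from (F2) for the frequencies of $\zeta$. Equality of the costs at time $t_0$, and at $t_0+t_l$ for large $l$, gives
$$
g(z+se_i)=g'(b'\zeta(t_0))=\lim_l g'(b'\zeta(t_0+t_l))=g(z).
$$
So $g$ is flat along $e_i$ on $B$, a contradiction.

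Therefore $b_ia_i'=c\,b_i'a_i$ for some $c\ne0$. By coprimeness, $a_i$ and $a_i'$ divide each other. Both have constant term one, so $a_i=a_i'$. Then $b_i(1)=b_i'(1)=1$ gives $c=1$ and $b_i=b_i'$.

*Step 2: there is no persistent offset.* Put $\delta=\xi'-\xi^\circ$. Now $a\delta=d'-d$, so $(1-\sigma)a\delta=0$. By (F1), $\delta=\tau+\delta_-$, where $\tau$ is trigonometric and $\delta_-(t)\to0$ as $t\to-\infty$.

Take positive $t_l$ from (F2) for the frequencies of $\tau$. Choose $z_l\in B$ such that every point of $B$ is a limit point of $(z_l)$. Let $\xi$ be admissible and equal to $z_l$ at the free phases of the period starting at $t_l$. Its partner has the form $\xi+\tilde\tau$, where $\tilde\tau$ is a limit of shifts of $\tau$. The coefficients of $\tilde\tau$ have the same moduli as those of $\tau$.

Put $h=b\tilde\tau$. There are $n+1$ consecutive phases $t$ whose preceding $n$ phases are all free. For each of them,
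$$
g(z_l)=g'\big(z_l+h(t+t_l)\big),\qquad h(t+t_l)\to h(t).
$$
Thus $g=g'(\cdot+h(t))$ on $B$. By hypothesis $h(t)=0$, and so $g'=g$ on $B$.

The sequence $h$ satisfies $(1-\sigma)ah=0$, a recurrence of order at most $n+1$. It therefore vanishes at all later times, and hence identically. By (2), $\tilde\tau=P(1)(d'-d)$ is constant. Since $b(1)=1$, we get $\tilde\tau=h=0$. Consequently $\tau=0$ and $d'=d$.

*Step 3: there is no growing error.* We now have $a\delta=0$, and $\delta(t)\to0$ as $t\to-\infty$. Let $s\to-\infty$ run through the starting times of the exact sensing patterns in $\xi^\circ$. At the reading times of block $j$, (7) and Step 2 give $g(c_j+b\delta(t))=g(c_j)$ once $s$ is sufficiently negative. Differentiability gives $G_jb\delta(t)=o(|S_\delta(s)|)$. By (4), with $t_1=N\ell_n+n$,
$$
|S_\delta(s+t_1)|=o(|S_\delta(s)|). \tag{8}
$$
Let $\mathcal A$ be the transition matrix of $S_\delta$. Since $\delta$ is defined for all negative times, $S_\delta(s)$ lies in $\bigcap_{j}\operatorname{range}\mathcal A^j$, on which $\mathcal A$ is invertible. Hence $|S_\delta(s+t_1)|\ge c|S_\delta(s)|$ for a fixed $c>0$. Together with (8), this forces $S_\delta(s)=0$ for arbitrarily negative $s$. Therefore $\delta=0$. ∎

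Compactness turns Lemma 4 into a finite statement that is uniform over networks and scales.

**Lemma 5.** For all $n,T$ and $\varepsilon>0$ there are an integer $k\ge1$ and $\eta\in(0,1]$ with the following property. Take a true network in $\mathcal H_n$, a noise bound $\nu$, a rational $R\ge\max\{\varepsilon,\nu/\eta\}$, and a schedule of order $n$ and period $T$. Then there is an admissible word $\xi^*(-kT),\dots,\xi^*(-1)$ such that, in any run and at any time $t_0\ge kT$ with
$$
|\xi(t_0+t)-R\,\xi^*(t)|\le\eta R\qquad(-kT\le t<0), \tag{9}
$$
some regulator of order $n$ and radius $R/2$ holds all of $\mathcal C_n(t_0)$.

*Proof.* Suppose that the claim fails for $(k,\eta)=(j,1/j)$ for every $j$. Take a counterexample for each $j$ and normalize it by its scale $R_j$. The normalized noises tend to zero, because $R_j\ge\varepsilon$ and $\nu_j/R_j\le1/j$.

Pass to a subsequence along which $R_j$ converges in $[\varepsilon,\infty]$, the free phases are fixed, and the prescribed points converge. We may also assume that the normalized polynomials, biases and costs converge to $(a,b,d,g)$.

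By Lemma 1, $g$ is not flat on $B$ or on $B/2$. Let $\xi^\circ$ be the sequence of Lemma 4 for these limits. Let $\Delta$ be the regulator of Lemma 3, with radius $1/2$, for the configuration
$$\mathfrak c=(a,b,d,g,S_{\xi^\circ}(0)).$$

In counterexample $j$, use the word that follows $\xi^\circ$ at free phases and takes its own prescribed values elsewhere. Some run satisfies (9) for this word while the conclusion fails. In particular, $\Delta$ rescaled by $R_j$, which still has rational data, fails to hold some member of $\mathcal C_n(t_0)$. Let $\mathfrak c_j'$ be that member after normalization. Let $\xi_j'$ be its normalized trajectory, with time shifted so that $t_0=0$.

By (9), the normalized inputs and measurements on $[-jT+n,-1]$ are bounded independently of $j$. By (3), so are the actions of $\xi_j'$ on $[-jT+n,-N]$. Identity (2) then bounds $\xi'_j$ on $[-jT+2n,-N]$, and (1) extends the bound to time $-1$.

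Along a further subsequence, $\xi_j'$ converges pointwise to a bounded sequence $\xi'$ on $t<0$, and the parameters of $\mathfrak c_j'$ converge to some $(a',b',d',g')$. The true normalized trajectories converge to $\xi^\circ$, so (7) holds. Lemma 1 supplies the hypothesis on $g'$.

Lemma 4 now shows that $\mathfrak c_j'\to\mathfrak c$, with costs compared on $B$. By Lemma 3, $\Delta$ holds $\mathfrak c_j'$ for large $j$. This is a contradiction. ∎

The players do not know the word $\xi^*$, but their random inputs follow it with positive probability.

**Lemma 6.** Let the true network belong to $\mathcal H_n$. The following bounds hold conditionally on the past.

1. Each search attempt of order $n$ succeeds with probability at least some $\pi_n>0$ that depends only on $N,p,n$.
2. Suppose that the running regulator has order $n-1$ or $n$, period $T$, radius $\rho$ and tolerance $\gamma$, and that it holds the true configuration. Let $\varepsilon\le\rho$, take $k,\eta$ from Lemma 5 for $(n,T,\varepsilon)$, and assume that $\nu\le\eta\rho$. From the start of any period, a refinement of order $n$ succeeds within $k$ periods with probability at least
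$$
\left(\frac{\min\{\eta\rho,\gamma\}}{2\rho}\right)^{NkT}.
$$

*Proof.* 1) Use the schedule in which all phases are free. As long as (9) has held so far, the last $n$ values of $\xi$ are bounded by $2R$. Then $\xi(t)-u(t)$ is determined by the past and bounded by $(2n^2+n+1)R$. Since $u(t)/R$ is standard Gaussian, (9) holds at the next step with probability bounded below in terms of $N,n,\eta$. Multiply these bounds over $kT_n$ steps and apply Lemma 5.

2) Take $R=\rho$, and prescribe the point $c_j/\rho$ in sensing block $j$. There are at least $\Lambda_n$ consecutive free phases. Because $a(0)=\hat a(0)=1$, the difference $\xi(t)-w(t)$ is determined before $w(t)$ is drawn. It is bounded by $\gamma$. So $\xi(t)$ is conditionally uniform on the sampling cube translated by at most $\gamma$.

Since $\gamma\le\rho/2$, this translated cube contains $\rho\xi^*(t)+\gamma B$, and its side is at most $4\rho$. Each step of (9) therefore has conditional probability at least $(\min\{\eta\rho,\gamma\}/(2\rho))^N$. Apply Lemma 5. ∎

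Neither bound depends on the true network, so the deadlines in Algorithm 1 are well defined.

### A. Exact Measurements

**Theorem 1.** Let Assumptions 1–3 hold and let $\nu=0$. Under Algorithm 1, which depends only on $N$ and $p$, almost surely
$$\lim_{t\to\infty}x(t)=x^\star ,$$
and the states and inputs of all players converge to finite limits.

*Proof.* Every stage has finite length. Choose $n_0$ so that the true network lies in $\mathcal H_{n_0}$, and let $n>n_0$. If stage $n-1$ produced a regulator, then that regulator holds the true configuration, because this configuration was in the tested set. Whether stage $n$ searches or refines, Lemma 6 therefore applies, and the stage fails with conditional probability at most $2^{-n}$.

By the Borel–Cantelli lemma, almost surely only finitely many stages fail. From some stage on, a regulator always holds the true configuration, and its radius is halved at every stage. Since $|\xi(t)|\le4\rho$, we obtain $\xi(t)\to0$. Equation (1) gives $x(t)\to0=x^\star$ and $u(t)\to-d$. ∎

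**Remark 2.** The early stages may use model classes that exclude the true network. The deadlines ensure that the algorithm leaves them, even if the data never contradict them. This is why Lemma 5 must be uniform over $\mathcal H_n$.

**Remark 3.** In Assumption 3 and (H4), the function $\min\{r,1\}$ can be replaced by any fixed continuous $\omega:(0,\infty)\to(0,1]$, with the same proofs. Every strictly monotone game with an equilibrium satisfies the modified assumption for some $\omega$. The algorithm must then be given $\omega$.

### B. Bounded Noise

**Theorem 2.** Let Assumptions 1–3 hold. Suppose that the players know $\nu$ and an integer $n$ such that the normalized network lies in $\mathcal H_n$. Under Algorithm 2, almost surely all signals are bounded and, in the original coordinates,
$$
\limsup_{t\to\infty}|x_i(t)-x_i^\star|\le|b_i(1)|\,\psi(\nu),\qquad i=1,\dots,N .
$$
The function $\psi$ depends only on $N,p,n$. It satisfies $\psi(0)=0$, $\psi(\nu)\to0$ as $\nu\to0$, and $\psi(\nu)=O(\nu)$ as $\nu\to\infty$.

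*Proof.* By Lemma 6(1), the search ends almost surely. From then on, the true configuration is always held and the radius never increases. Hence all signals are bounded.

For rational $\varepsilon>0$, let $\eta(\varepsilon)$ be the constant of Lemma 5 for $(n,T_n,\varepsilon)$. By Lemma 6(2), a regulator with $\rho\ge\max\{\varepsilon,\nu/\eta(\varepsilon)\}$ is almost surely replaced by one of half its radius. So the radius eventually falls below this value. In normalized coordinates, $\limsup|x|\le n^2\limsup|\xi|$ by (H1). The bound follows with
$$
\psi(\nu)=4n^2\inf_{\varepsilon\in\mathbb Q,\ \varepsilon>0}\max\{\varepsilon,\nu/\eta(\varepsilon)\},
$$
and this function has the stated properties. ∎

## V. Examples and a Counterexample

### A. Games Covered

The energy consumption game in [1] has costs
$$f_i(x)=\alpha_i(x_i-x_i^r)^2+\Big(\beta\sum_jx_j+c\Big)x_i,\qquad \alpha_i,\beta>0 .$$
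It is strongly monotone, and $\sum_if_i$ grows quadratically. So Assumptions 2 and 3 hold with $p=2$. They still hold after adding to $f_i$ any convex Lipschitz function of $x_i$ and any Lipschitz function of $x_{-i}$.

Now take any game that satisfies the convexity, Lipschitz and strong monotonicity assumptions of [1] on a product $\Omega$ of compact intervals. Let $\Pi$ be the projection onto $\Omega$, and let $D$ exceed the Lipschitz constants. Continue the costs outside $\Omega$ by
$$\tilde f_i(x)=f_i(\Pi x)+D\operatorname{dist}(x_i,\Omega_i).$$
The new costs are convex in the own action, have the same equilibrium, and satisfy Assumption 2 with $p=1$. A coordinate outside its interval contributes $D|x_i-x_i^\star|$ to $\langle\tilde F(x),x-x^\star\rangle$. Comparing with a subgradient vector at $\Pi x$ gives, almost everywhere,
$$
\langle\tilde F(x),x-x^\star\rangle\ge\chi\|\Pi x-x^\star\|_2^2+D\sum_i\operatorname{dist}(x_i,\Omega_i).
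$$
Thus Assumption 3 holds. With the costs continued in this way, Theorem 1 applies to all these games, for any dynamics allowed by Assumption 1.

### B. Mismatched Growth Orders

Assumption 2 uses the same exponent in both of its bounds. The next theorem shows that two unrelated exponents do not suffice, however mild the instability.

**Theorem 3.** For every $\lambda>1$ there are $M_0,q>0$ with the following property. Consider two players with exact measurements and
$$
x_i(t+1)=\lambda x_i(t)+u_i(t),\qquad f_i(x)=\sqrt{1+x_i^2}+h_i(x_{-i}).
$$
Take any causal, possibly randomized and centralized controller that knows this model except for $h_1,h_2$ and $x(0)$. Then there are $x(0)\in[0,M_0]^2$ and smooth functions $h_i\ge0$, with $h_i(z)+|h_i'(z)|\le M_0(1+|z|)^q$, for which $|x(t)|\to\infty$ with probability at least $1/2$.

*Proof.* Choose $L\ge1$ with $(1+3/L)^2<\sqrt\lambda$. For $z\in\mathbb Z$ put $n_z=|z|+2$. Let the variables $H_{i,z}$ be independent, with density
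$$
\varphi(y)=\frac1{L\,y\ln y}\quad\text{on }\big[n_z^{\,e},\,n_z^{\,e^{L+1}}\big].
$$
Set $h_i=H_{i,z}$ on $[z,z+1-1/n_z]$. In the remaining *gaps*, interpolate by a fixed smooth monotone profile that is constant near its endpoints. The growth bound holds with $q=e^{L+1}+1$ and all large $M_0$.

Draw $\theta=x(0)$ uniformly from $[0,M_0]^2$, and fix the controller's random numbers. Then $x(t)=\lambda^t\theta+\zeta(t)$, where $\zeta(t)$ depends only on $y(0),\dots,y(t-1)$. Put $W=W_t=M_0\lambda^t$. Call time $t$ *exceptional* if, for some $i$, one of the following holds:

- $|x_i(t)|<\sqrt W$;
- $x_i(t)$ lies in a gap;
- $|x_i(t)-x_i(s)|<1$ for some $s<t$.

Fix the measurements before time $t$. The first case occupies at most a fraction $2/\sqrt W$ of the values of $\theta_i$. Outside it, each gap has length at most $1/\sqrt W$, so the second case occupies at most a further $2/\sqrt W$. The third occupies at most $2t/((1-1/\lambda)W)$. Since $t=O(\lambda^{t/2})$, the fraction of $\theta$ that makes $t$ exceptional is at most
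$$
C_\lambda/\sqrt{W_t}. \tag{10}
$$

Next we bound the conditional densities by a single envelope, as in universal coding [22]. Suppose that none of $0,\dots,t$ is exceptional. Given $\theta$ and the past measurements, $y_1(t)$ and $y_2(t)$ are independent. Each equals $\sqrt{1+x_i(t)^2}$ plus a variable $H_{i,z}$ that has not been used before.

As $\theta$ varies, the first term stays in an interval $[s_0,s_0+W]$. The index $n_z$ stays in an interval $[n_-,n_+]$ with $n_-\ge\max\{2,\sqrt W\}$ and $n_+\le n_-+W+1\le n_-^3$. Put $A=n_-^{\,e}\ge W$ and $A'=n_+^{\,e^{L+1}}$. For all these $\theta$, the density of $y_i(t)-s_0$ is at most
$$\varphi(\max\{A,y-W\})\,\mathbf 1_{[A,A'+W]}(y).$$
This envelope does not depend on $\theta$. Its integral is at most
$$
W\varphi(A)+\frac{\ln\ln A'-\ln\ln A}{L}\le\frac1L+\frac{L+\ln3}{L}\le1+\frac3L .
$$

On the event that no time before $t$ is exceptional, bound the joint density of $\theta,y(0),\dots,y(t-1)$ by $M_0^{-2}$ times the product of the $2t$ envelopes. Integrate first over $\theta$ using (10), and then over the measurements in reverse order. The probability that $t$ is the first exceptional time is at most
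$$
(1+3/L)^{2t}\,C_\lambda\,(M_0\lambda^t)^{-1/2}.
$$
For large $M_0$, these probabilities sum to at most $1/2$. If no time is exceptional, then $|x_i(t)|\ge\sqrt{M_0\lambda^t}$ for all $t$. Averaging over the controller's random numbers and applying Fubini's theorem yields a fixed choice of $\theta,h_1,h_2$ with the claimed property. ∎

**Remark 4.** These games satisfy Assumption 3. They satisfy the lower bound of Assumption 2 with exponent $1$, and its Lipschitz bound with a larger exponent. The terms $h_i$ do not affect the game mapping $F_i(x)=x_i/\sqrt{1+x_i^2}$. A player who measured its partial derivative would know its state and could reach the equilibrium in one step. Theorem 3 therefore separates gradient-free from gradient-based seeking.

## VI. Conclusions

Under Assumptions 1–3, exact cost values suffice to drive players with unknown linear dynamics to a Nash equilibrium, however unstable those dynamics are. With known bounds on the network and the noise, convergence to a neighborhood survives bounded noise. When the two growth orders of the costs may differ, every pole larger than one can make the problem unsolvable.

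The algorithms are proofs of possibility. Their constants come from compactness, their tests range over infinite model classes, and their transients can be enormous. We therefore report no simulations. Convergence rates, efficient implementations, vector actions, and tolerance to noise without prior bounds remain open.
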